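# Optimal averaged Hausdorff archives for linear and spherical concave Pareto fronts: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The averaged Hausdorff indicator $\Delta_p$ rates how well a finite archive approximates the Pareto front of a multiobjective optimization problem. For two objectives, Rudolph, Schütze, Grimme, Domínguez-Medina and Trautmann determined the optimal archives when the front is a line segment or, for $p\in\{1,2\}$, the concave quarter circle. They consist of the midpoints of a subdivision of the front into equal parts. This note derives these results by integrating one pointwise inequality, a known bound from facility location and quantization. The proof is self-contained and needs no nearest-point partition of a general archive, no derivatives and no convexity. It treats both fronts and all $p>0$ at once, and it gives uniqueness and the optimal value. A separate short argument shows that, for $0<p<\infty$, optimal archives lie on the front whenever the front is a compact concave arc.

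**Keywords** Multiobjective optimization · $\Delta_p$ indicator · Hausdorff distance · Optimal archives · Quantization

## 1 Introduction

A problem with two conflicting objectives usually has a whole curve of optimal trade-offs, its *Pareto front*. A numerical method returns only a finite *archive* of solutions, and a quality indicator is used to judge it. To understand what an indicator rewards, one asks which archives of a given size it rates best.

For the averaged Hausdorff distance $\Delta_p$ of Schütze et al. [9], this question was studied by Rudolph et al. [8]. Their main theoretical result says that the optimal archive of size $m$ consists of the midpoints of $m$ equally long parts of the front. It is stated for line segments in [8, Theorem 3], with the proof written out for $p=1$, and for the concave quarter circle with $p=2$ and $p=1$ in [8, Theorems 4 and 5]. The proofs first confine the archive to the front by [8, Theorem 2] and then minimize an explicit function of $m$ variables by calculus. As noted in [8], related results for level set approximation appear in [2].

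Similar problems are classical in quantization theory [4]. For squared Euclidean error, the segment and the full circle are treated in [6] by stationarity conditions, and another proof for the full circle is given in [10, Lemma 14]. Circular arcs with squared geodesic distance are treated cell by cell in [7].

The present proof takes a different route. We fix a radius, credit each archive point with the amount by which it undercuts that radius along the front, and add up the credits without regard to overlaps. The resulting inequality is not new. It is the Lagrangian bound of facility location [1], and the closest formulation we know is the dual bound of Gou and Long [3, Lemma 1] for Gaussian quantizers. It is also well known that bounds based on balls are sharp in dimension one because intervals tile the line; see [4] and [5, Sect. VI]. Our contribution is to observe that, with a constant radius and a simple consequence of Pareto dominance, this bound settles the cases of [8] together, including archives that leave the front. All steps are proved below, and no result of these papers is used.

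Section 2 fixes the notation. Section 3 proves the main theorem, reads off the formulas of [8], and then turns to spherical convex and general concave fronts. Section 4 compares the proof with earlier ones, and Sect. 5 concludes.

## 2 Background

Consider the minimization of $f:X\to\mathbb R^2$, and let $F=f(X)$ be the set of feasible objective vectors. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm, and $d(u,B)=\inf_{v\in B}\|u-v\|$.

**Definition 1** Write $u\preceq v$ if no component of $u$ exceeds the corresponding component of $v$. If in addition $u\ne v$, then $u$ *dominates* $v$, written $u\prec v$. The *Pareto front* $F^*$ consists of the points of $F$ that are dominated by no point of $F$.

The indicators depend only on objective vectors. We therefore call a multiset $Y=\{y_1,\dots,y_m\}\subset F$ an *archive* of size $m$, and uniqueness always refers to this multiset. Nothing is assumed about $F$ except the shape of $F^*$.

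**Definition 2** Let $F^*$ be an arc of length $0<L<\infty$ with a continuous bijective parametrization $\varphi:[a,b]\to F^*$. For $0<p<\infty$ set

$$\mathsf{GD}_p(Y)=\Big[\frac1m\sum_{i=1}^m d(y_i,F^*)^p\Big]^{1/p},\qquad \mathsf{IGD}_p(Y)=\Big[\frac1L\int_a^b d(\varphi(s),Y)^p\,ds\Big]^{1/p}.$$

The *averaged Hausdorff distance* is $\Delta_p(Y)=\max\{\mathsf{GD}_p(Y),\mathsf{IGD}_p(Y)\}$.

Since $F^*$ is closed, $\mathsf{GD}_p(Y)=0$ holds exactly if $Y\subset F^*$.

## 3 Optimal $\Delta_p$ archives

### 3.1 Optimal archives for linear and spherical concave Pareto fronts

We consider two cases:

- **(a)** $F^*$ is a line segment of length $L>0$. Let $\Gamma$ be the line containing it, and $c(t)=t$.
- **(b)** $F^*=\{(\sin\omega,\cos\omega)':\omega\in[0,\pi/2]\}$, so $L=\pi/2$. Let $\Gamma$ be the unit circle, and $c(t)=2\sin(t/2)$ for $0\le t\le\pi$.

In both cases $c$ is strictly increasing, and two points at distance $t$ along $\Gamma$ have Euclidean distance $c(t)$. Let $\varphi:[0,L]\to F^*$ be the parametrization by arc length. Integrals over $F^*$ and $\Gamma$ are also taken with respect to arc length.

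**Theorem 1** *Let $F^*$ be as in (a) or (b), let $m\in\mathbb N$ and $0<p<\infty$, and put $h=L/(2m)$. Among all archives of size $m$,*

$$Y^*=\{\varphi((2i-1)h):i=1,\dots,m\}$$

*is the unique minimizer of $\mathsf{IGD}_p$ and of $\Delta_p$. Its value is*

$$\Delta_p(Y^*)=\mathsf{IGD}_p(Y^*)=\Big[\frac1h\int_0^h c(t)^p\,dt\Big]^{1/p}\le\frac{h}{(p+1)^{1/p}}.\tag{1}$$

*Proof* We have $\Delta_p\ge\mathsf{IGD}_p$, with equality at $Y^*$. It therefore suffices to treat $\mathsf{IGD}_p$.

*Step 1: one point.* For every $y\in F$ there is a $z\in\Gamma$ with

$$\|u-z\|\le\|u-y\|\quad\text{for all }u\in\Gamma.\tag{2}$$

In case (a), take the orthogonal projection of $y$. In case (b), we have $\rho:=\|y\|\ge1$, since otherwise $y=(\xi,\eta)'$ would dominate $(|\xi|,\sqrt{1-\xi^2})'\in F^*$. Then $z=y/\rho$ works, because $\|u-y\|^2=\rho\|u-z\|^2+(\rho-1)^2$.

Put $r=c(h)$ and define the continuous function

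$$w_y(u)=\max\{0,\;r^p-\|u-y\|^p\},\qquad u\in\Gamma.$$

For $z\in\Gamma$, the function $w_z$ is positive exactly on the open arc $I_z\subset\Gamma$ of length $2h$ with midpoint $z$. By (2) we have $w_y\le w_z$, so every $y\in F$ satisfies

$$\int_\Gamma w_y\le\int_\Gamma w_z=2\int_0^h\big(r^p-c(t)^p\big)\,dt=:W.\tag{3}$$

The inequality is strict if $y\notin\Gamma$, since then $w_y(z)<r^p=w_z(z)$.

*Step 2: $m$ points.* For every archive $Y=\{y_1,\dots,y_m\}$ and every $u\in F^*$,

$$r^p-d(u,Y)^p\le\sum_{i=1}^m w_{y_i}(u).\tag{4}$$

Indeed, the term of a nearest archive point is already at least the left side, and the other terms are nonnegative. Integrating over $F^*$ and using (3) gives

$$L\big(r^p-\mathsf{IGD}_p(Y)^p\big)\le\sum_{i=1}^m\int_{F^*}w_{y_i}\le\sum_{i=1}^m\int_\Gamma w_{y_i}\le mW.\tag{5}$$

*Step 3: equality.* For $Y=Y^*$, the arcs $I_{y_i}$ are disjoint, lie in $F^*$, and cover it up to their end points. A point of $I_{y_i}$ has distance less than $r$ from $y_i$ and at least $r$ from all other archive points, so (4) is an equality there. Hence equality holds throughout (5), and $Y^*$ is optimal. Its value is given by $\mathsf{IGD}_p(Y^*)^p=r^p-W/(2h)$, which is the formula in (1). The upper bound follows from $c(t)\le t$.

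Any optimal $Y$ must likewise give equality throughout (5). Read from right to left, and by continuity of the integrands, the three equalities say that each $y_i$ lies on $\Gamma$, that each $I_{y_i}$ lies in $F^*$, and that no two of these arcs overlap. But $m$ disjoint arcs of length $L/m$ in an arc of length $L$ are its $m$ equal parts. Thus $Y=Y^*$. □

The statements of [8] are now special cases. For a segment with end points $P$ and $Q$, the optimal archive consists of

$$y_i=P+\frac{2i-1}{2m}\,(Q-P),\qquad i=1,\dots,m,$$

which is [8, Theorem 3]. There the segment is parametrized by the first objective. This multiplies $\mathsf{IGD}_p$ by a positive constant and leaves the conclusion unchanged, since $Y^*$ uniquely minimizes $\mathsf{IGD}_p$ and has $\mathsf{GD}_p(Y^*)=0$.

For the quarter circle, $h=\pi/(4m)$ and the optimal angles are $(2i-1)\pi/(4m)$. Inserting $c(t)^2=2-2\cos t$ and $c(t)=2\sin(t/2)$ into (1) gives

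$$\Delta_2(Y^*)=\sqrt{2-\frac{8m}{\pi}\sin\frac{\pi}{4m}}\le\frac{\pi}{4\sqrt3\,m},\qquad \Delta_1(Y^*)=\frac{16m}{\pi}\Big(1-\cos\frac{\pi}{8m}\Big)\le\frac{\pi}{8m}.\tag{6}$$

These are [8, Theorems 4 and 5], including their upper bounds.

*Remark 1* Case (a) holds for every norm, with lengths measured in that norm. Only (2) needs a new argument. Write $\Gamma=P+\mathbb Rv$ with $\|v\|=1$. By the Hahn–Banach theorem there is a linear functional $\lambda$ with $\lambda(v)=1$ and $|\lambda(x)|\le\|x\|$ for all $x$. Then $z=P+\lambda(y-P)v$ satisfies $\|u-z\|=|\lambda(u-y)|\le\|u-y\|$ for all $u\in\Gamma$.

*Remark 2* For the Euclidean norm, $Y^*$ is also the unique minimizer of the Hausdorff distance $\Delta_\infty$ in cases (a) and (b). Clearly $\Delta_\infty(Y^*)=r$. Suppose $\Delta_\infty(Y)\le r$, and let $z_i$ be the point constructed from $y_i$ in Step 1. By (2), the closures of the $m$ arcs $I_{z_i}$ cover $F^*$, so they are its $m$ equal parts. If $y_i\ne z_i$, then (2) is strict for all $u$, and points of $I_{z_i}$ close to its ends have distance greater than $r$ from $Y$. This is impossible, so $Y=Y^*$.

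### 3.2 Optimal archives for spherical convex Pareto fronts

On a convex front, an archive may gain by leaving the front. For this reason [8] minimizes $\mathsf{IGD}_p$ under the constraint $\mathsf{GD}_p=0$. The next statement contains [8, Corollary 1].

**Corollary 1** *Let $F^*$ be parametrized by $\varphi(\omega)=(1-\cos\omega,1-\sin\omega)'$, $\omega\in[0,\pi/2]$, and let $m\in\mathbb N$ and $0<p<\infty$. Among the archives of size $m$ with $\mathsf{GD}_p=0$, the unique minimizer of $\mathsf{IGD}_p$ has the angles $(2i-1)\pi/(4m)$, $i=1,\dots,m$. Its value is that of case (b) in (1) and (6), and this value is an upper bound for the infimum of $\Delta_p$ over all archives of size $m$.*

*Proof* Let $\Gamma$ be the unit circle with center $(1,1)'$. The admissible archives lie on $\Gamma$, so (2) holds with $z=y$, and the rest of the proof of Theorem 1 applies unchanged. The last claim holds because $\Delta_p=\mathsf{IGD}_p$ for archives on the front. □

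### 3.3 Optimal archives for general concave Pareto fronts

The proof of Theorem 1 did not need to know in advance that optimal archives lie on the front. That statement, [8, Theorem 2], concerns all concave arcs. For completeness we derive it from the classical nearest-point projection onto a convex set.

**Theorem 2** *Let $F^*$ be the graph of a continuous concave function $g:[\alpha,\beta]\to\mathbb R$ with $\alpha<\beta$, and let $0<p<\infty$. Then every archive that minimizes $\Delta_p$ among the archives of its size has $\mathsf{GD}_p=0$.*

*Proof* No point of $F^*$ dominates another, so $g$ is strictly decreasing. The set

$$K=\{(\xi,\eta)':\alpha\le\xi\le\beta,\ g(\beta)\le\eta\le g(\xi)\}$$

is compact and convex and contains $F^*$. For $y\in F$, let $z=(\xi,\eta)'$ be the point of $K$ nearest to $y$. Moving from $z$ towards another point of $K$ cannot reduce the distance to $y$, so

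$$\langle y-z,\,v-z\rangle\le0\quad\text{for all }v\in K.\tag{7}$$

Suppose $\eta<g(\xi)$. Then $\xi<\beta$, and $K$ contains $z+(\varepsilon,0)'$ and $z+(0,\varepsilon)'$ for small $\varepsilon>0$. By (7), $y\preceq z\prec(\xi,g(\xi))'\in F^*$, which is impossible. Hence $z\in F^*$, and (7) gives

$$\|u-y\|^2\ge\|u-z\|^2+\|y-z\|^2\quad\text{for all }u\in F^*.\tag{8}$$

Now let $Y\not\subset F^*$ be an archive. We construct an archive $Y'\subset F^*$ of the same size. If some $u_0\in F^*$ has a nearest archive point outside $F^*$, replace every $y\in Y$ by its projection $z$ and use (8). Otherwise, the points outside $F^*$ are nearest to no point of the front, and we replace each of them by a point $u_0\in F^*\setminus Y$.

In both cases $d(u,Y')\le d(u,Y)$ on $F^*$, with strict inequality at $u_0$. By continuity,

$$\Delta_p(Y')=\mathsf{IGD}_p(Y')<\mathsf{IGD}_p(Y)\le\Delta_p(Y),$$

so $Y$ is not optimal. □

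## 4 New versus earlier proofs

The proofs in [8] first establish that an optimal archive lies on the front. They then order its points, locate the switch points between neighbors, evaluate $\mathsf{IGD}_p$ in closed form, solve the stationarity equations, and show that a tridiagonal Hessian is positive definite. For the circle they also examine the boundary of the parameter domain. The calculation is made anew for each front and each value of $p$ that is treated.

The cell-by-cell method of quantization theory (cf. [4, 7]) can be adapted to shorten this, since a convexity or exchange argument for the cell lengths can replace the calculus. It still has to move the archive onto the front, partition the front into nearest-point cells, bound the cost of a cell of arbitrary length, and optimize over the lengths. For uniqueness among all feasible archives, it must also handle points off the front whose cells are empty.

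The proof of Theorem 1 has no such partition and no optimization over lengths. Inequality (4) separates the archive points, and each is then compared with the same constant $W$. Coinciding points, redundant points and points beyond the ends of the front need no special treatment. That the optimal archive lies on the front and that it is evenly spaced both come out of the equality case of (5).

## 5 Conclusions and outlook

For line segments and the concave quarter circle, the optimal $\Delta_p$ archive, its uniqueness and its value follow for all $p>0$ from the single chain of inequalities (5). The same chain solves the problem on the convex quarter circle under the constraint $\mathsf{GD}_p=0$.

The bound is sharp because all arcs of equal length on a line or circle are congruent and $m$ of them tile the front. Inequality (4) remains valid for other fronts and for more objectives, but this tiling is then generally unavailable. A radius that varies along the front, like the threshold in [3], may give useful bounds in those cases.

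## References

1. Cornuéjols, G., Fisher, M.L., Nemhauser, G.L.: Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms. Manag. Sci. **23**(8), 789–810 (1977)
2. Emmerich, M.T.M., Deutz, A.H., Kruisselbrink, J.W.: On quality indicators for black-box level set approximation. In: EVOLVE – A Bridge Between Probability, Set Oriented Numerics and Evolutionary Computation, pp. 157–185. Springer, Berlin (2013)
3. Gou, Y., Long, C.: The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858 (2026)
4. Graf, S., Luschgy, H.: Foundations of Quantization for Probability Distributions. Lecture Notes in Mathematics, vol. 1730. Springer, Berlin (2000)
5. Koch, T., Vazquez-Vilar, G.: Converse bounds for entropy-constrained quantization via a variational entropy inequality. arXiv:1507.08349 (2015)
6. Rosenblatt, J., Roychowdhury, M.K.: Uniform distributions on curves and quantization. arXiv:1809.08364 (2018)
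7. Roychowdhury, M.K.: Optimal quantization on spherical surfaces: continuous and discrete models – a beginner-friendly expository study. arXiv:2511.05099 (2025)
8. Rudolph, G., Schütze, O., Grimme, C., Domínguez-Medina, C., Trautmann, H.: Optimal averaged Hausdorff archives for bi-objective problems: theoretical and numerical results. Comput. Optim. Appl. **64**(2), 589–618 (2016)
9. Schütze, O., Esquivel, X., Lara, A., Coello Coello, C.A.: Using the averaged Hausdorff distance as a performance measure in evolutionary multiobjective optimization. IEEE Trans. Evol. Comput. **16**(4), 504–522 (2012)
10. Zou, J., Hussein, A., Chen, J.: The distortion-rate-perception function of spherical sources with limited common randomness. arXiv:2612.16018 (2026)
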